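# A Short Convergence Proof for Multistage Stochastic Optimization via Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Bertsimas and Villalobos Carballo (2023). It states that sparse functional stochastic gradient descent, with step size $\eta$ and regularization $\lambda$, returns a decision rule whose expected regularized loss is within $\mathcal O(\eta/\lambda)$ of the optimum. Our proof uses two lemmas in place of the original six. It also closes a gap in the original argument, which treats the iterate with the least training loss as if it had the least expected loss. The resulting bound is explicit and holds for every step size and sample size. It gives the stated rate once the sample size passes a threshold. The original statement omits such a threshold, and we show that ours is necessary up to a constant factor.

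## 1 Introduction

In inventory control, procurement and energy planning, decisions are taken in stages, and each can use only the information revealed so far. The distribution of future demand or supply is rarely known, so the decision rules must be learned from past trajectories and their covariates.

Bertsimas and Villalobos Carballo (2023), henceforth BV, learn these rules in a reproducing kernel Hilbert space (RKHS). Their algorithm, SMOK, makes one pass of stochastic gradient descent over the data and prunes the kernel expansion after every step. It then returns the iterate with the smallest regularized training loss. Their main theorem bounds the expected suboptimality of this rule by $\mathcal O(\eta/\lambda)$.

In this paper, we derive that theorem from two facts. First, some iterate, whose index does not depend on the data, is nearly optimal on average. Second, training and expected suboptimality agree up to constant factors and an error of order $1/(\lambda N)$, where $N$ is the sample size. Both facts are proved from first principles.

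### 1.1 Related Literature

Functional stochastic gradient descent, and the bound on the norm of its iterates, go back to Kivinen et al. (2004). Koppel et al. (2016) combine it with the matching pursuit of Vincent and Bengio (2002). They analyze pruning by defining a projected gradient and estimating its bias. BV take the same route in their Lemmas 1–6, which form the only earlier argument for the theorem that we know.

We instead charge the pruning error to the norm of the optimal rule, as in the analysis of the Projectron by Orabona et al. (2008). What remains is the classical recursion for strongly convex stochastic gradient descent (Nemirovski et al., 2009), which we unroll as in Stich (2019).

Such recursions do not control an iterate selected on the training data. For general strongly convex losses, a small training error need not give a comparably small test error (Amir et al., 2021). The closest result to our second lemma is that of Sridharan et al. (2008), who use localized Rademacher complexities to compare the two errors for scalar linear predictions. Our proof adapts the one-sample-at-a-time replacement of Meir and Zhang (2003), in the vector form due to Maurer (2016). It avoids localization by subtracting a quadratic term, as in Liang et al. (2015). These techniques belong to those authors; our contribution is the short proof that they yield together.

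### 1.2 Contributions

1. We replace the six lemmas of BV by one (Lemma 1). It needs no projected gradient, no estimate of that gradient's bias or second moment, and no passage to the limit through empirical minimizers.

2. We justify the output rule (Lemma 2). The proof of Lemma 6 in BV asserts that the output is, by definition, at least as good in expectation as an average iterate. This is false (Example 2), so a complete proof needs a further step. Ours is one chain of inequalities followed by completing a square, with no concentration inequality, covering number or peeling.

3. We determine the sample sizes for which the rate holds. It cannot hold with $N$ fixed and $\eta\to0$ (Example 1). We prove it for all $N$ above a threshold of the optimal order, and for the choice $\eta=P_1/\sqrt N$ made by BV. Their asymptotic optimality corollary follows as stated.

Sections 2 and 3 recall the problem and the algorithm, and Section 4 states the results. The entire proof of the main theorem is Appendix A together with Appendix B.1. Appendices B.2 and B.3 give consequences, and Appendix C contains the two examples.

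## 2 Problem Setting

A trajectory $z=(x,w_1,\dots,w_T)\in\mathcal Z$ consists of covariates and $T$ disturbances. The decision at stage $t$ lies in $\mathbb R^{r_t}$ and depends on $z_{0:t-1}=(x,w_1,\dots,w_{t-1})$. Let $K_t$ be a positive definite kernel on these histories, with RKHS $\mathcal H_t$. A decision rule is an element $u$ of
$$\mathcal H=\mathcal H_1^{r_1}\times\dots\times\mathcal H_T^{r_T}.$$
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathcal H$. Along $z$, the rule makes the decisions $u(z)\in\mathbb R^r$, where $r=r_1+\dots+r_T$, and pays $c(u(z),z)$.

For $a\in\mathbb R^r$, let $K_za\in\mathcal H$ be the rule with components $a_{t,i}K_t(z_{0:t-1},\cdot)$. The reproducing property reads
$$\langle K_za,u\rangle=a^\top u(z).\tag{1}$$

Given an i.i.d. sample $\mathcal S=\{z^n\}_{n=1}^N$ and $\lambda>0$, define
$$E(u)=\mathbb E_z\,c(u(z),z),\qquad E^\lambda(u)=E(u)+\tfrac\lambda2\|u\|^2,$$
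$$E^\lambda_n(u)=c(u(z^n),z^n)+\tfrac\lambda2\|u\|^2,\qquad E^\lambda_{\mathcal S}(u)=\frac1N\sum_{n=1}^NE^\lambda_n(u).$$
So that the expectations make sense, we take $c$ and all tie-breaking rules to be measurable, and $c(0,z)$ to be integrable.

## 3 The Sparse Kernel Algorithm

SMOK starts from a fixed rule $u^1\in\mathcal H$ (called $u^0$ in BV), a step size $\eta>0$ and a tolerance $\epsilon>0$. For $n=1,\dots,N$ it takes the gradient step
$$\tilde u^{n+1}=u^n-\eta\nabla E_n^\lambda(u^n)=(1-\eta\lambda)u^n-\eta g^n,\qquad g^n=K_{z^n}\nabla c(u^n(z^n),z^n),\tag{2}$$
where $\nabla c$ is the gradient in the decisions.

Matching pursuit then produces $u^{n+1}$ by projecting $\tilde u^{n+1}$ orthogonally onto the span of fewer kernel functions, within the tolerance. We use only that $u^{n+1}$ is determined by $z^1,\dots,z^n$ and that
$$\|u^{n+1}\|\le\|\tilde u^{n+1}\|,\qquad\|u^{n+1}-\tilde u^{n+1}\|\le\epsilon.\tag{3}$$
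These are the properties of pruning used by BV. Remark 1 covers the variant in which the tolerance applies to each deleted kernel function separately.

The output is
$$u^*_{\mathcal S}\in\operatorname*{arg\,min}_{u\in\{u^1,\dots,u^N\}}E^\lambda_{\mathcal S}(u).$$

## 4 Convergence Analysis

We work under the three assumptions of BV.

**Assumption 1.** The set $\mathcal Z$ is compact, and each $K_t$ is universal with $K_t(z_{0:t-1},z_{0:t-1})\le\kappa$ on $\mathcal Z$.

**Assumption 2.** For every $z$, the function $c(\cdot,z)$ is $C$-Lipschitz for the Euclidean norm on $\mathbb R^r$.

**Assumption 3.** For every $z$, the function $c(\cdot,z)$ is convex and differentiable.

Universality means that $K_t$ is continuous and that $\mathcal H_t$ is uniformly dense in the continuous functions. Continuity makes $\mathcal H$ separable, so the suprema below are measurable. Density is needed only in Corollary 1. All proofs remain valid with subgradients in place of gradients.

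Assumption 1 gives $\|K_za\|\le\sqrt\kappa\,\|a\|_2$, and hence $\|u(z)\|_2\le\sqrt\kappa\,\|u\|$ by (1). Set
$$G=\max\{C\sqrt\kappa,\ \lambda\|u^1\|\}.$$
Then $\|g^n\|\le G$, and $E$ is convex and $G$-Lipschitz. Thus $E^\lambda$ is continuous and $\lambda$-strongly convex, and it has a unique minimizer $u^\lambda$. Write
$$\Delta(u)=E^\lambda(u)-E^\lambda(u^\lambda),\qquad\Delta_{\mathcal S}(u)=E^\lambda_{\mathcal S}(u)-E^\lambda_{\mathcal S}(u^\lambda).$$
We have
$$\Delta(u)\ge\tfrac\lambda2\|u-u^\lambda\|^2,\qquad\|u^\lambda\|\le G/\lambda.\tag{4}$$
The first inequality is strong convexity at the minimizer. The second follows from $\frac\lambda2\|u^\lambda\|^2\le\Delta(0)\le G\|u^\lambda\|-\frac\lambda2\|u^\lambda\|^2$.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\epsilon=P_2\eta^2$ with $P_2>0$. For all $\eta,\lambda>0$ and $N\ge1$,*
$$\mathbb E\,\Delta(u^*_{\mathcal S})\le6G^2\eta+3P_2\eta\|u^\lambda\|+\frac{3\lambda\|u^1-u^\lambda\|^2}{2(e^{\eta\lambda N}-1)}+\frac{8\pi rG^2}{\lambda N}.\tag{5}$$
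*Consequently, for $\lambda$ in any bounded range $(0,\Lambda]$,*
$$\mathbb E\big[E^\lambda(u^*_{\mathcal S})-E^\lambda(u^\lambda)\big]\le\mathcal O\Big(\frac\eta\lambda\Big)$$
*in each of the following cases:*

*(a) $N\ge\frac1{\eta\lambda}\log\big(e+\frac1\eta\big)$;*

*(b) $\eta\ge P_1/\sqrt N$ for a constant $P_1>0$.*

*The implied constant depends only on $C,\kappa,r,P_2,\Lambda,\|u^1\|$ and, in case (b), on $P_1$ and an upper bound for the initial gap $\Delta(u^1)$.*

*Proof.* See Appendix B.1.

**Corollary 1.** *Suppose Assumptions 1–3 hold, and let $u^*$ minimize $E$ over all continuous decision rules. Take $\eta=P_1/\sqrt N$ and $\epsilon=P_2\eta^2$. If $\lambda\to0$ and $\lambda\sqrt N\to\infty$ as $N\to\infty$, then $\mathbb E\,|E(u^*_{\mathcal S})-E(u^*)|\to0$.*

*Proof.* See Appendix B.2.

BV state no conditions on $\lambda$ or $N$, but their proof uses both. It absorbs a term of order $\eta$ into $\mathcal O(\eta/\lambda)$, which requires bounded $\lambda$. It also discards an initial term of order $1/(\eta N)$, which amounts to case (b). Example 1 shows that a condition on $N$ is unavoidable and that the threshold in (a) has the right order.

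The dimension $r$ enters only the last term of (5), which is the cost of selecting on the training data. For $\eta=P_1/\sqrt N$ that term is of lower order than $\eta/\lambda$.

## 5 Conclusion

The guarantee for SMOK follows from one distance recursion and one comparison of training loss with expected loss. Pruning enters only through (3), so the proof applies to any compression scheme that does not increase the norm and respects the tolerance.

## Appendix A. Lemmas

Both lemmas are stated under the hypotheses of Theorem 1.

**Lemma 1.** *Let $b=2G^2\eta+P_2\eta\|u^\lambda\|$. Then*
$$\min_{1\le n\le N}\mathbb E\,\Delta(u^n)\le b+\frac{\lambda\|u^1-u^\lambda\|^2}{2(e^{\eta\lambda N}-1)}.$$

*Proof.* If $\eta\lambda\ge1$, the first iterate suffices, since
$$\Delta(u^1)\le\big(G\|u^1\|+\tfrac\lambda2\|u^1\|^2\big)+\big(G\|u^\lambda\|-\tfrac\lambda2\|u^\lambda\|^2\big)\le2G^2/\lambda\le b.$$

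Otherwise $\rho=1-\eta\lambda$ lies in $(0,1)$. By (2) and (3), $\|u^{n+1}\|\le\rho\|u^n\|+\eta G$. Induction gives $\|u^n\|\le G/\lambda$, and so $\|\nabla E_n^\lambda(u^n)\|\le2G$. Expanding the square and using the strong convexity of $E_n^\lambda$, we get
$$\|\tilde u^{n+1}-u^\lambda\|^2\le\rho\|u^n-u^\lambda\|^2-2\eta\big(E^\lambda_n(u^n)-E^\lambda_n(u^\lambda)\big)+4\eta^2G^2.$$
By (3), pruning changes the squared distance to $u^\lambda$ by
$$\|u^{n+1}\|^2-\|\tilde u^{n+1}\|^2+2\langle\tilde u^{n+1}-u^{n+1},u^\lambda\rangle\le2\epsilon\|u^\lambda\|.$$
Put $a_n=\mathbb E\|u^n-u^\lambda\|^2$. Since $z^n$ is independent of $u^n$, the last two displays give
$$a_{n+1}\le\rho a_n-2\eta\big(\mathbb E\,\Delta(u^n)-b\big).\tag{6}$$
With $d=\min_{n\le N}\mathbb E\,\Delta(u^n)-b$, unrolling yields
$$0\le a_{N+1}\le\rho^Na_1-\frac{2d}{\lambda}(1-\rho^N).$$
Solve for $d$ and use $\rho^{-N}\ge e^{\eta\lambda N}$. ∎

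**Lemma 2.** *For each sign $s\in\{-1,1\}$,*
$$\mathbb E\sup_{u\in\mathcal H}\Big\{s\big(\Delta_{\mathcal S}(u)-\Delta(u)\big)-\tfrac\lambda4\|u-u^\lambda\|^2\Big\}\le\delta:=\frac{2\pi rG^2}{\lambda N}.$$

*Proof.* Let $\ell_z(u)=\frac sN\big(c(u(z),z)-c(u^\lambda(z),z)\big)$ and $\bar\ell=\mathbb E_z\ell_z$, so that
$$s(\Delta_{\mathcal S}-\Delta)=\sum_{n=1}^N(\ell_{z^n}-\bar\ell).$$
We replace these summands, one at a time, by linear functions.

Let $\gamma$ be a standard Gaussian vector in $\mathbb R^r$, independent of $z$, and put
$$\xi=\frac{\sqrt{2\pi}\,C}{N}K_z\gamma,\qquad h(u)=\langle\xi,u-u^\lambda\rangle.$$
Since $\mathbb E|\gamma^\top a|=\sqrt{2/\pi}\,\|a\|_2$, Assumption 2 and (1) give
$$2\ell_z(u)-2\ell_z(v)\le\tfrac{2C}N\|u(z)-v(z)\|_2=\mathbb E_\gamma|h(u)-h(v)|.\tag{7}$$
Fix a continuous $A:\mathcal H\to\mathbb R$ with $A(u^\lambda)=0$. Every supremum below is then nonnegative, so its expectation is defined. Using $\sup\mathbb E\le\mathbb E\sup$ in the second and third lines,
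$$\begin{aligned}
2\,\mathbb E\sup(A+\ell_z-\bar\ell)
&\le\mathbb E\sup(A+2\ell_z)+\sup(A-2\bar\ell)\\
&\le\mathbb E\sup_{u,v}\{A(u)+A(v)+2\ell_z(u)-2\ell_z(v)\}\\
&\le\mathbb E\sup_{u,v}\{A(u)+A(v)+|h(u)-h(v)|\}&&\text{(by (7))}\\
&=\mathbb E\sup(A+h)+\mathbb E\sup(A-h)&&\text{(by symmetry in }u,v)\\
&=2\,\mathbb E\sup(A+h)&&\text{(by symmetry of }\gamma).
\end{aligned}$$

Take independent copies $\gamma^1,\dots,\gamma^N$ of $\gamma$, independent of $\mathcal S$, and build $\xi^n$ and $h_n$ from $(z^n,\gamma^n)$. For $n=1,\dots,N$ in turn, condition on the pairs $(z^k,\gamma^k)$ with $k\ne n$ and apply the inequality above with
$$A=\sum_{k<n}h_k+\sum_{k>n}(\ell_{z^k}-\bar\ell)-\tfrac\lambda4\|\cdot-u^\lambda\|^2.$$
This bounds the expectation in the lemma by
$$\mathbb E\sup_u\Big\{\Big\langle\sum_n\xi^n,\,u-u^\lambda\Big\rangle-\tfrac\lambda4\|u-u^\lambda\|^2\Big\}
=\frac1\lambda\,\mathbb E\Big\|\sum_n\xi^n\Big\|^2
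=\frac N\lambda\,\mathbb E\|\xi\|^2
\le\frac{2\pi r\kappa C^2}{\lambda N}\le\delta.$$
The first equality completes the square. The second holds because the $\xi^n$ are independent and centered. ∎

## Appendix B. Main Theorems

### B.1 Proof of Theorem 1

Let $m$ be a nonrandom index attaining the minimum in Lemma 1. By (4), the quadratic term in Lemma 2 is at most $\Delta(u)/2$. Using that lemma once with each sign, and the definition of $u^*_{\mathcal S}$ in between,
$$\tfrac12\mathbb E\,\Delta(u^*_{\mathcal S})-\delta\ \le\ \mathbb E\,\Delta_{\mathcal S}(u^*_{\mathcal S})\ \le\ \mathbb E\,\Delta_{\mathcal S}(u^m)\ \le\ \tfrac32\mathbb E\,\Delta(u^m)+\delta.$$
Thus $\mathbb E\,\Delta(u^*_{\mathcal S})\le3\,\mathbb E\,\Delta(u^m)+4\delta$, and Lemma 1 gives (5).

For $\lambda\le\Lambda$, the first two terms of (5) sum to at most $(6\Lambda G^2+3P_2G)\eta/\lambda$, by (4).

In case (a), $e^{\eta\lambda N}-1\ge1/\eta$ and $1/N\le\Lambda\eta$. Since $\|u^1-u^\lambda\|\le2G/\lambda$, the last two terms sum to at most $(6+8\pi r\Lambda)G^2\eta/\lambda$.

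In case (b), by (4) and $e^x-1\ge x$, the third term is at most $3\Delta(u^1)/(\eta\lambda N)\le3\Delta(u^1)P_1^{-2}\,\eta/\lambda$. The fourth is $\mathcal O(\eta/\lambda)$ because $1/N\le1/\sqrt N\le\eta/P_1$. ∎

**Remark 1.** The pseudocode of BV can be read as allowing an error $\epsilon$ for each deleted kernel function. The error in (3) is then at most $k_n\epsilon$, where $k_n$ counts the deletions at step $n$. Each step adds one data point, so $\sum_nk_n\le N+M$, where $M$ is the number of points representing $u^1$. Put $P_2\,\mathbb Ek_n$ in place of $P_2$ in (6), bound $\rho$ by $1$, and sum over $n$. This gives (5) with $(1+M/N)P_2$ in place of $P_2$ and $\eta\lambda N$ in place of $e^{\eta\lambda N}-1$. Case (b) and the two results below therefore hold under this reading too.

### B.2 Proof of Corollary 1

Rules in $\mathcal H$ are continuous, so $E\ge E(u^*)$ on $\mathcal H$. Hence $\Delta(u^1)\le E^\lambda(u^1)-E(u^*)$ stays bounded, and Theorem 1(b) gives $\mathbb E\,\Delta(u^*_{\mathcal S})=\mathcal O\big(1/(\lambda\sqrt N)\big)\to0$. For any fixed $v\in\mathcal H$, the inequalities $E\le E^\lambda$ and $E^\lambda(u^\lambda)\le E^\lambda(v)$ give
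$$0\le E(u^*_{\mathcal S})-E(u^*)\le\Delta(u^*_{\mathcal S})+\tfrac\lambda2\|v\|^2+C\sup_z\|v(z)-u^*(z)\|_2.$$
Take expectations and let $N\to\infty$. Only the last term remains, and by universality it can be made arbitrarily small. ∎

### B.3 Penalized Constraints

BV also apply their theorem to the loss $c+p$, where
$$p(a)=\psi\sum_{j=1}^Q\max(0,f_j(a))^2,\qquad\psi\ge0,$$
penalizes the constraints $f_j\le0$. Their proof treats $c+p$ as Lipschitz, and under that hypothesis Theorem 1 applies verbatim. A quadratic penalty is in general only locally Lipschitz, so we show how to reduce it to Theorem 1.

Let the $f_j$ be convex, differentiable and $L$-Lipschitz. Choose $B\ge0$ such that
$$c(0,z)+p(0)-c(u(z),z)\le B+\tfrac\lambda2\|u\|^2\qquad\text{for all }u\in\mathcal H,\ z\in\mathcal Z.\tag{8}$$
The value $B=p(0)+\kappa C^2/(2\lambda)$ always works. If $c$ is bounded below and $c(0,\cdot)$ is bounded above, as in Corollary 2 of BV, then $B$ can be chosen independently of $\lambda$.

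**Theorem 2.** *Let $c$ satisfy Assumptions 1–3, and define the algorithm, $u^\lambda$ and $\Delta$ using the loss $c+p$. Suppose that $\epsilon=P_2\eta^2$, that $P_1/\sqrt N\le\eta\le\lambda\le\Lambda$, and that $\eta\max\{2\Lambda,8\kappa\psi QL^2\}\le1$. Then $\mathbb E\,\Delta(u^*_{\mathcal S})\le\mathcal O(\eta/\lambda)$. The constant is independent of $\eta$ and $N$, and depends on $\lambda$ only through $B$.*

*Proof.* Write $p_n=p(u^n(z^n))$ and $\rho=1-\eta\lambda\ge\frac12$. Cauchy–Schwarz gives $\|\nabla p\|_2^2\le4\psi QL^2p$, so $\eta\|g^n\|^2\le2\eta\kappa C^2+p_n$. Convexity and (8) give $\langle g^n,u^n\rangle\ge p_n-B-\frac\lambda2\|u^n\|^2$. Therefore
$$\|u^{n+1}\|^2\le\|\rho u^n-\eta g^n\|^2\le\rho\|u^n\|^2+2\eta(B+\eta\kappa C^2).$$
By induction, all iterates lie in the ball of radius $R$ about the origin, where
$$R^2=\max\{\|u^1\|^2,\ 2(B+\eta\kappa C^2)/\lambda\}=\mathcal O(1/\lambda).$$
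So does $u^\lambda$, because $\frac\lambda2\|u^\lambda\|^2\le\Delta(0)\le B$.

In $p$, replace $y\mapsto\max(0,y)^2$ by its tangent line beyond $y=\max_j|f_j(0)|+L\sqrt\kappa(R+1)$. The new loss is convex and $\mathcal O(\lambda^{-1/2})$-Lipschitz, and it agrees with the old one when $\|u\|\le R+1$. The iterates, the output and the minimizer are therefore unchanged.

Apply (5) to the new loss, with $G^2=\mathcal O(1/\lambda)$ and $1/N\le\eta^2/P_1^2$. Its four terms are $\mathcal O(\eta/\lambda)$, $\mathcal O(\eta R)$, $\mathcal O(\eta R^2)$ and $\mathcal O(\eta^2/\lambda^2)$. Each of these is $\mathcal O(\eta/\lambda)$. ∎

## Appendix C. Lower Bounds

In both examples $T=r=1$, the covariate takes a single value, and $K_1\equiv1$, so that $\mathcal H=\mathbb R$. We start from $u^1=0$. Assumptions 1–3 hold with $\kappa=C=1$.

**Example 1 (the sample size must be large).** Let $c(u,z)=-u$ and $\eta\lambda\le\frac12$. Then $\Delta(u)=\frac\lambda2(u-1/\lambda)^2$. With $\rho=1-\eta\lambda$, (2) and (3) give $|u^n|\le(1-\rho^{n-1})/\lambda$. Hence
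$$\Delta(u^*_{\mathcal S})\ge\frac{\rho^{2N}}{2\lambda}\ge\frac{e^{-4\eta\lambda N}}{2\lambda}.$$
A bound $\Delta(u^*_{\mathcal S})\le D\eta/\lambda$ therefore forces
$$N\ge\frac1{4\eta\lambda}\log\frac1{2D\eta},$$
which matches case (a) up to a constant factor as $\eta\to0$. Taking $\eta=\lambda=N^{-1/2}$ shows that the dependence on $\Delta(u^1)$ in case (b) cannot be dropped either.

**Example 2 (the output can be worse than an average iterate).** Let $c(u,z)=wu$, with $w$ uniform on $\{-1,0,1\}$. Take $N=2$ and $\epsilon<\eta<1/\lambda$, and call the two observed disturbances $w$ and $w'$. Then $\Delta(u)=\frac\lambda2|u|^2$, the first iterate is optimal, and the second iterate is $u^2=-\eta w$. When $w\ne0$,
$$E^\lambda_{\mathcal S}(u^2)-E^\lambda_{\mathcal S}(u^1)=\tfrac\eta2(\eta\lambda-1-ww'),$$
which is negative exactly when $w'\ne-w$. This event has conditional probability $2/3$, so
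$$\mathbb E\,\Delta(u^*_{\mathcal S})=\tfrac23\,\mathbb E\,\Delta(u^2)>\tfrac12\big(\mathbb E\,\Delta(u^1)+\mathbb E\,\Delta(u^2)\big).$$
The proof of Lemma 6 in BV uses the opposite inequality. Lemma 2 replaces that step.
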